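# Complexity of Computing Input Disturbance Sets with Prescribed Normals

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mulagaleti, Bemporad and Zanon design a disturbance set for a stable linear system by fixing the normals of a polytope and choosing its offsets so that the reachable outputs approach a target polytope. Their method finds local solutions. We determine the worst-case cost of global solutions, in the Euclidean Hausdorff distance, when the system is fixed and only the normals and the target vary. With three disturbance inputs and two outputs, deciding whether an exact match exists is NP-complete. For a fixed delay line with three inputs, the inner-approximation problem encodes 3-SAT whichever sufficiently large symmetric family of normals in general position is used. For each number $d\ge3$ of inputs there is a fixed system for which accuracy $\eta$ requires time $2^{\Omega(\eta^{-(d-1)/2})}$ under the Exponential Time Hypothesis, even for targets lying between two fixed balls about the origin. For such targets we attain this exponent for every fixed stable system, and we show that polynomial time suffices when $d\le2$.

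**Index Terms**—Disturbance sets, Constrained linear systems, Computational complexity.

## I. Introduction

Robust control of constrained linear systems rests on reachable sets and robust positively invariant (RPI) sets [1], [2]. Usually the disturbance set is given and the invariant set is sought. Fixing the normal vectors makes this problem tractable. The smallest RPI polytope with given normals is a fixed point of a monotone map [3], and for nondegenerate disturbances it solves one linear program (LP) [4].

Mulagaleti, Bemporad and Zanon [5] posed the *reverse* problem. A target polytope of outputs is given, and one seeks a disturbance set whose reachable outputs are closest to it, possibly from the inside or from the outside. They again fix the normals for computational reasons. They solve the resulting bilevel program locally and leave an efficient global method to future work. In [6] they note that the feasible set is nonconvex and change the parametrization.

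The cause of this nonconvexity is understood. From dimension three on, the normals of a polytope no longer determine its combinatorial type [7], [8]. Nonconvexity alone, however, does not exclude an efficient algorithm. Related hardness results let the dimension grow [9], [10] or minimize the number of facets [11]. We know of no lower bound for the problem of [5].

In this paper we fix the system, so that all dimensions are constant, and prove the following. Here $d$ is the number of disturbance inputs.

1. Exact matching is NP-complete for a static system with $d=3$ and two outputs (Theorem 1).
2. For a delay line with $d=3$, the inner-approximation problem encodes 3-SAT on $n$ variables for *every* symmetric family of at least $5n$ pairs of normals in general position (Theorem 2).
3. For the same delay line with any fixed $d\ge3$, accuracy $\eta$ requires time $2^{\Omega(\eta^{-(d-1)/2})}$ under the Exponential Time Hypothesis (ETH). This holds for the unconstrained, inner and outer problems, with targets lying between two fixed balls about the origin (Theorem 3).
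4. For such targets and every fixed stable system, time $2^{O(\eta^{-(d-1)/2})}$ times a polynomial suffices. If $d\le2$, time polynomial in the input size and $\log(1/\eta)$ suffices (Theorem 4).

Two ideas are borrowed. Our binary switch is the roof with two possible ridges in [7, Example 2.4] and [8, Example 1]. The latter also observes that averaging the two roofs creates a new facet. The exponent $(d-1)/2$, and the use of independent caps of a sphere, come from the work of Dudley and Bronshtein on the entropy of convex sets [12], [13]. Our contribution is to make the target force a binary choice in every cap, robustly, and to couple these choices through the dynamics.

Sections II and III fix the notation and the problems. Sections IV, V and VI prove the three lower bounds, and Section VII gives the algorithm.

## II. Notation and Preliminaries

The norm $\|\cdot\|$ is Euclidean, $\mathcal B$ is its unit ball, and $\mathcal B_\infty$ is the cube $[-1,1]^d$. We write $\oplus$ for Minkowski addition, $K-K':=K\oplus(-K')$, and $K^4$ for a Cartesian power. The support function is $h_K(v):=\max_{x\in K}v\cdot x$. For compact convex sets,
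$$d_{\rm H}(K,K')=\max_{\|v\|=1}|h_K(v)-h_{K'}(v)|.$$
A set of unit vectors is *$s$-separated* if its points are at mutual distance at least $s$. It is *$s$-dense* if every unit vector is within $s$ of it. Rows of matrices are treated as vectors.

All data are rational, and time counts bit operations. In fixed dimension, convex hulls, Minkowski sums of any number of polytopes, inclusions and squared Hausdorff distances can be computed in polynomial time [14], [15].

A *formula* on $n$ variables is a set of clauses. A clause consists of three pairs $(i,\beta)\in\{1,\dots,n\}\times\{0,1\}$ with distinct $i$. An assignment $\sigma\in\{0,1\}^n$ *violates* it if $\sigma_i=\beta$ for all three pairs. ETH [16] states that, for some $s>0$, satisfiability cannot be decided in time $O(2^{sn})$.

## III. Problem Definition and Test Systems

Consider the system
$$x(t+1)=Ax(t)+Bw(t),\qquad y(t)=Cx(t)+Dw(t),\qquad w(t)\in\mathbb R^d. \tag{1}$$

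**Assumption 1:** The matrices in (1) are fixed, and $A$ has spectral radius less than one. □

A *template* is a matrix $F$ with $m_W$ nonzero rows such that $Fw\le0$ only for $w=0$. The *template polytopes* are the sets $\mathbb W(\epsilon):=\{w:Fw\le\epsilon\}$ with $\epsilon\ge0$. The smallest one containing a compact set $K$ is denoted by $\langle K\rangle$. Its offsets are $\max\{0,h_K(F_j)\}$.

The reachable output set of a disturbance set $W$ is
$$\mathcal Y_{\rm m}(W):=DW\oplus\bigoplus_{t=0}^\infty CA^tBW.$$
Given a target polytope $\mathcal Y$, let $J(\epsilon):=d_{\rm H}(\mathcal Y_{\rm m}(\mathbb W(\epsilon)),\mathcal Y)$. Following [5], we minimize $J$ over $\epsilon\ge0$ in three settings:

- **(M)** with no further constraint;
- **(I)** subject to $\mathcal Y_{\rm m}(\mathbb W(\epsilon))\subseteq\mathcal Y$;
- **(O)** subject to $\mathcal Y\subseteq\mathcal Y_{\rm m}(\mathbb W(\epsilon))$.

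Let $J^*$ be the infimum. For $0<\eta<1$, an *$\eta$-solution* is a feasible $\epsilon$ with $J(\epsilon)\le J^*+\eta(1+J^*)$. The bit size of $(F,\mathcal Y,\eta)$ is denoted by $L$. Our results on $\eta$-solutions use the following normalization.

**Assumption 2:** $\frac15\mathcal B\subseteq\mathcal Y\subseteq5\mathcal B$. □

The lower bounds use two systems. The first, $\Sigma_0$, has $d=3$ and $y=(w_1,w_2)$, with $A$, $B$, $C$ equal to zero. The second, $\Sigma_d$, is the delay line
$$y(t)=\big(w(t)-w(t-1),\ w(t-2),\ w(t-3),\ w(t-4),\ w(t-5)\big),$$
whose state holds the last five inputs. Its reachable output set is
$$\mathcal Y_{\rm m}(W)=(W-W)\times W^4. \tag{2}$$

**Remark 1:** In [5] the minimal RPI set is replaced by the smallest RPI polytope with a second template $E$. For $\Sigma_0$ and $\Sigma_d$ the minimal RPI sets are $\{0\}$ and $W^5$. The replacement is therefore exact, with $E=I_5\otimes F$ in the second case. Hence our lower bounds also hold for the bilevel Problems (8)–(10) of [5], with horizon $N\ge4$. We make no claim about the surrogate programs of [5, Sec. V], which change the distance and use sufficient conditions for inclusion, or about the parametrization of [6]. □

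## IV. Hardness of Exact Matching

For $\Sigma_0$, an exact match is a template polytope with a prescribed planar shadow. We choose the template so that each edge of the shadow can be lifted with only two slopes. The lifted edges must then form a closed curve.

**Theorem 1:** For $\Sigma_0$, given a template $F$ and a polygon $\mathcal Y$ with the origin in its interior, it is NP-complete to decide whether $J(\epsilon)=0$ for some $\epsilon\ge0$. □

*Proof:* Let $\mathcal Y=\{y:G_i\cdot y\le g_i\ \forall i\}$ have vertices $v_i$. By LP duality, $D\mathbb W(\epsilon)\subseteq\mathcal Y$ if and only if each system $F^\top\lambda^i=(G_i,0)$, $\lambda^i\ge0$, has a basic solution with $\lambda^i\cdot\epsilon\le g_i$. The reverse inclusion holds if and only if $F(v_i,z_i)\le\epsilon$ for some heights $z_i$. Once the $\lambda^i$ are guessed, these conditions are linear in $(\epsilon,z)$. So the problem is in NP.

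*Construction.* We reduce from Partition [17]: given positive integers $a_1,\dots,a_n$ with $n\ge3$, decide whether $\sum_is_ia_i=0$ for some signs $s_i$.

Let $\mathcal Y$ be the polygon with vertices $(2^i,4^i)$, $1\le i\le n$, translated so that the origin is interior. Its edge vectors $e_i:=v_{i+1}-v_i$, with indices modulo $n$, are integral, and no two are parallel. Take integral outer normals $q_j$ and an integer $k_0>\max_{i,j}|q_j\cdot e_i|$, and set $G_j:=k_0^jq_j$. Then
$$(G_j+G_k)\cdot e_i\ \text{ is a nonzero integer unless } j=k=i. \tag{3}$$
Define
$$t_j:=\frac{e_j}{\|e_j\|^2},\quad S:=\sum_ia_i,\quad T:=\max_{j,k,l}|t_j\cdot(v_k-v_l)|\ge1,\quad \kappa:=\frac1{4ST}.$$
The rows of $F$ are
$$f_j^{\alpha,\beta}:=(G_j+\alpha\kappa a_jt_j,\ \beta\kappa),\qquad \alpha,\beta\in\{-1,1\}.$$
If $Fw\le0$, summing over $\alpha,\beta$ gives $Dw=0$, and then $w_3=0$. So $F$ is a template. Note that
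$$f_i^{\alpha,\beta}\cdot(e_i,z)=\kappa(\alpha a_i+\beta z). \tag{4}$$

*A partition gives a match.* Choose points $p_i=(v_i,z_i)$ with $z_{i+1}-z_i=s_ia_i$, and shift them vertically so that their convex hull contains the origin. Let $W:=\langle\{p_1,\dots,p_n\}\rangle$. Then $DW\supseteq\mathcal Y$.

Let $f$ be either row $f_i^{\alpha,\beta}$ with $\alpha=-s_i\beta$. By (4), $f\cdot p_i=f\cdot p_{i+1}$. For every other $k$,
$$f\cdot(p_k-p_i)\le-1+\kappa(ST+S)<0.$$
Hence $p_i$ maximizes both rows over $W$. Their average is $(G_i,0)$, so $h_{DW}(G_i)=g_i$. Thus $DW=\mathcal Y$.

*A match gives a partition.* Suppose $DW=\mathcal Y$, and choose $p_i=(v_i,z_i)\in W$. Both $p_i$ and $p_{i+1}$ maximize $(G_i,0)$ over $W$. By complementary slackness, $(G_i,0)$ is a positive combination of rows that are active at both points. The third coordinates cancel, so these rows include some $f_j^{\alpha,1}$ and some $f_k^{\alpha',-1}$. Both are orthogonal to $p_{i+1}-p_i$. Adding them gives
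$$|(G_j+G_k)\cdot e_i|\le2\kappa ST<1.$$
By (3), $j=k=i$. By (4), $z_{i+1}-z_i=\pm a_i$. These differences sum to zero. ∎

A proposed match can be checked in polynomial time. Therefore, unless P = NP, no polynomial-time algorithm solves (M), (I) or (O) for $\Sigma_0$ within any finite multiplicative factor.

## V. Hardness for Symmetric Templates in General Position

The template in Theorem 1 was built from the instance. In practice the designer chooses it, and might hope to avoid the difficulty. We show that no large symmetric template in general position does so.

The normals $(\pm1,0,1)$ and $(0,\pm1,1)$ illustrate the mechanism. They form a roof whose ridge can run along either horizontal axis, but which cannot have a flat top. If the target forces $W-W$ to have a flat top, then $W$ and $-W$ must use different ridges. This stores one bit.

We call a template in $\mathbb R^3$ *symmetric and in general position* if its rows come in opposite pairs, and any three rows from distinct pairs are linearly independent.

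**Theorem 2:** Consider Problem (I) for $\Sigma_3$. Let a formula on $n$ variables be given, together with any symmetric template in general position that has at least $5n$ pairs of rows. One can compute in polynomial time a target $\mathcal Y$, with the origin in its interior, and a number $\delta$, such that the formula is satisfiable if and only if some feasible $\epsilon$ has $J(\epsilon)\le\delta$. □

*Proof: Step 1: finding $n$ roofs.* After a rational change of coordinates and a rescaling, one row of each pair has the form $(\zeta,1)$. We can arrange that the points $\zeta\in\mathbb Q^2$ have distinct abscissae. No three of them are collinear. Sort them by abscissa and take $n$ consecutive groups of five.

Each group contains a convex quadrilateral [18]. Its diagonals cross at a point that is not one of the $\zeta$. We thus obtain positive multiples $f_{i1},\dots,f_{i4}$ of rows such that
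$$f_{i1}+f_{i3}=f_{i2}+f_{i4}=:2u_i,$$
where $u_i$ is parallel to no row and $u_i,f_{i1},f_{i2}$ are independent.

Take a convex piecewise affine function of the abscissa with one break between each two consecutive groups. Add a large constant, and write its pieces as $\zeta\mapsto v_i\cdot(\zeta,1)$. Then all $f_{ik}\cdot v_j$ are positive, and
$$f_{ik}\cdot v_i>f_{ik}\cdot v_j\qquad(j\ne i). \tag{5}$$
These relations do not depend on the coordinates, and we now return to the original ones.

*Step 2: intended solutions.* For $\tau>0$, define $a_i,b_i\perp u_i$ by
$$f_{i1}\cdot a_i=f_{i2}\cdot b_i=\tau,\qquad f_{i2}\cdot a_i=f_{i1}\cdot b_i=0.$$
Let $P_i^0:=\{v_i\pm a_i\}$ and $P_i^1:=\{v_i\pm b_i\}$. For an assignment $\sigma$, let
$$W_\sigma:=\Big\langle\bigcup_i\big(P_i^{\sigma_i}\cup-P_i^{1-\sigma_i}\big)\Big\rangle.$$
For any $W$, put $z_{ik}^\pm:=h_W(\pm f_{ik})-f_{ik}\cdot v_i$. By (5) we can fix $\tau$, of polynomial bit size, so small that for $W=W_\sigma$,
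$$z_i^+=(\tau,0,\tau,0),\qquad z_i^-=(0,\tau,0,\tau)\qquad\text{if }\sigma_i=0,$$
and the two vectors are exchanged if $\sigma_i=1$. Hence every $W_\sigma$ satisfies, with $k$ taken modulo 4,
$$h_W(\pm u_i)\le u_i\cdot v_i,\qquad z_{ik}^\pm+z_{i,k+1}^\pm\le\tau,\qquad z_{ik}^++z_{ik}^-\le\tau. \tag{6}$$
If $\sigma$ satisfies the formula, then also
$$\sum_{(i,\beta)\in\text{clause}}z^+_{i,1+\beta}\le2\tau\qquad\text{for every clause.} \tag{7}$$

*Step 3: the target.* Let $\Omega$ be a cube about the origin containing every $W_\sigma$. Each condition in (6) and (7) has the form $\sum_lh_W(c_l)\le g$, with at most three terms and $g>0$. Let $Z$ be the set of $(x_1,\dots,x_4)\in\Omega^4$ satisfying the corresponding inequalities $\sum_lc_l\cdot x_l\le g$. Then $W^4\subseteq Z$ if and only if $W\subseteq\Omega$ and (6), (7) hold.

Call the $4n$ points $y=2v_i\pm a_i\pm b_i$ *marked*. They belong to every $W_\sigma-W_\sigma$. For each marked $y$, two adjacent vectors $f_{ik}$ satisfy $f_{ik}\cdot(y-2v_i)=\tau$. Together with $u_i$ they generate a three-dimensional cone. Choose a rational unit vector $q_y$ in this cone, by stereographic projection. Conditions (6) imply
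$$h_{W-W}(q_y)\le q_y\cdot y. \tag{8}$$
Take an integer $\delta$ with $2\Omega\times Z\subseteq\delta\mathcal B$, and set
$$\mathcal Y:=\operatorname{conv}\big((2\Omega\times Z)\cup\{(y+\delta q_y,0):y\text{ marked}\}\big).$$

If $\sigma$ satisfies the formula, then $W_\sigma$ is feasible by (2). Its output set contains $0$ and every $(y,0)$ with $y$ marked, so its cost is at most $\delta$.

*Step 4: reading an assignment.* Conversely, let $W$ be feasible with cost at most $\delta$. Then $W^4\subseteq Z$, so (6)–(8) hold. For each marked $y$, the set $W-W$ meets the ball of radius $\delta$ about $y+\delta q_y$. By (8) it can do so only at $y$. Hence $y=x-x'$ with $x,x'\in W$.

By the first two conditions in (6), both $x$ and $-x'$ lie in the parallelogram $\operatorname{conv}(P_i^0\cup P_i^1)$. Their average $y/2$ is the midpoint of a side, so $x$ lies on that side. Thus $W$ meets all four sides, at points that maximize $u_i$ over $W$.

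By complementary slackness, some row $f$ is active at all these points. Since $f$ is not parallel to $u_i$, the numbers $f\cdot a_i$ and $f\cdot b_i$ are not both zero. Changing the signs of $a_i$ and $b_i$ if necessary, assume both are nonnegative. Take $x_\pm\in W\cap[v_i\pm a_i,v_i\pm b_i]$. Then
$$0\le f\cdot(x_+-v_i)=f\cdot(x_--v_i)\le0.$$
If $f\cdot a_i>0$, this forces $x_\pm=v_i\pm b_i$. Otherwise it forces $x_\pm=v_i\pm a_i$. So $W\supseteq P_i^{\sigma_i}$ for some $\sigma_i$, and $z^+_{i,1+\sigma_i}\ge\tau$. By (7), the assignment $\sigma$ violates no clause. ∎

In particular, Problem (I) is NP-hard along every sequence of such templates whose $n$-th member has at least $5n$ pairs and can be generated in time polynomial in $n$.

## VI. Lower Bound for Approximate Solutions

The preceding reductions may need exponentially high precision. We now place $n$ switches in caps of radius $r\approx n^{-1/(d-1)}$ on the unit sphere, and show that they tolerate errors of order $r^2$. Throughout, $d\ge3$ is fixed and $r$ is smaller than a constant depending on $d$. We set
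$$\gamma:=\frac1{1200d},\qquad \xi:=\gamma r^2.$$

### A. The template

Take $r=2k/(k^2+1)$ with $k$ an integer, so that $c:=\sqrt{1-r^2}$ is rational. Stereographic projection of a grid gives a symmetric $r$-dense set of rational unit vectors. From it, select greedily a symmetric subset $U$ that is $10r$-separated and $11r$-dense.

A second greedy selection gives $\Omega(r^{1-d})$ opposite pairs of points of $U$, all at mutual distance more than $30r$. With a suitable $r=\Theta(n^{-1/(d-1)})$, we can therefore choose $n$ such pairs $\pm u_1,\dots,\pm u_n$. We call these points *poles*, and let $V_0$ be the rest of $U$.

A Householder reflection provides a rational orthonormal basis $e_{i1},\dots,e_{i,d-1}$ of $u_i^\perp$. Define
$$P_i^0:=\{cu_i\pm re_{i1}\},\qquad P_i^1:=\{cu_i\pm re_{ij}:2\le j\le d-1\}.$$
These are unit vectors within $2r$ of $u_i$. For an assignment $\sigma$, let
$$V_\sigma:=V_0\cup\bigcup_i\big(P_i^{\sigma_i}\cup-P_i^{1-\sigma_i}\big),\qquad W_\sigma:=\operatorname{conv}V_\sigma.$$
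Let $V:=\bigcup_\sigma V_\sigma$ and $Q:=\operatorname{conv}V$. The set $V$ is symmetric and $\sqrt2r$-separated. Each $V_\sigma$ is $13r$-dense, so
$$(1-85r^2)\mathcal B\subseteq W_\sigma\subseteq Q\subseteq\mathcal B. \tag{9}$$
Let $F$ consist of rational facet normals of the two polytopes $W_{(0,\dots,0)}$ and $W_{(1,\dots,1)}$. It depends only on $n$ and $d$.

**Lemma 1:** The following hold.

1. The set $\Delta:=W_\sigma-W_\sigma$ does not depend on $\sigma$.
2. Every $W_\sigma$ is a template polytope, and $m_W=O(n)$.
3. Every row of $F$, scaled to unit length, is at distance more than $2r$ from every pole. □

*Proof:* The maximizers of a unit vector $v$ over $V_\sigma$ are the points nearest to $v$, and they lie within $13r$ of it. At most one pole is within $15r$ of $v$. If there is none, the maximizers of $\pm v$ lie in $V_0$. Otherwise, replacing $v$ by $-v$ if necessary, this pole is some $u_i$, and
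$$h_{W_\sigma}(v)+h_{W_\sigma}(-v)=h_{V_0\cup P_i^0}(v)+h_{V_0\cup P_i^1}(v).$$
This proves 1).

The same observation shows that the face of $W_\sigma$ in direction $v$ depends on at most one bit of $\sigma$. So every facet of $W_\sigma$ is a facet of one of the two polytopes defining $F$. Each facet has diameter at most $26r$. By separation, each of the $O(n)$ points of $V$ lies in $O(1)$ facets. This proves 2).

If $\|v-u_i\|\le2r$, the points of $P_i^{\sigma_i}$ are within $4r$ of $v$, and all other points of $V_\sigma$ are at distance at least $8r$. The face in direction $v$ then lies in $\operatorname{conv}P_i^{\sigma_i}$. Since $d\ge3$, this set has dimension at most $d-2$, so the face is not a facet. The pole $-u_i$ is treated in the same way. ∎

### B. Rigidity of the switches

The next lemma is the central step. It shows that approximate solutions must also make a binary choice at every pole.

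**Lemma 2:** Let $W$ be a template polytope such that
$$W\subseteq Q\oplus\xi\mathcal B,\qquad \Delta\subseteq(W-W)\oplus\xi\mathcal B. \tag{10}$$
Then for each $i$ there is a point $p\in P_i^0\cup P_i^1$ with $h_W(p)\ge1-r^2/10$. □

*Proof:* Write $u:=u_i$.

*Step 1: $W$ nearly meets each segment $[a,b]$ with $a\in P_i^0$ and $b\in P_i^1$.* We have $a\cdot b=1-r^2$ and $a+b\in\Delta$. By (10) and $Q=-Q$, there are $x\in W$ and $\bar x,\bar x'\in Q$ with
$$\|x-\bar x\|\le\xi,\qquad\|\bar x+\bar x'-a-b\|\le3\xi.$$
Consider the affine function $\ell(p):=2-r^2-(a+b)\cdot p$. For unit vectors $p$,
$$2\ell(p)=\|p-a\|^2+\|p-b\|^2-2r^2.$$
Thus $\ell(b)=0$, and by separation $2\ell(p)\ge\|p-a\|^2$ for $p\in V\setminus\{b\}$. In particular, $\ell\ge0$ on $Q$.

Since $\|a+b\|^2=4-2r^2$, we have $\ell(\bar x)+\ell(\bar x')\le6\xi$. Writing $\bar x=\sum_{p\in V}\mu_pp$ as a convex combination, we obtain
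$$\sum_{p\ne b}\mu_p\|p-a\|^2\le12\xi.$$
Put $x_{ab}:=(1-\mu_b)a+\mu_bb$, so that $\bar x-x_{ab}=\sum_{p\neq b}\mu_p(p-a)$. For every unit vector $f$ and every $p\in V$,
$$|f\cdot(p-a)|\le|a\cdot(p-a)|+\|f-a\|\,\|p-a\|\le\Big(\frac12+\frac{\|f-a\|}r\Big)\|p-a\|^2.$$
Using $\|f-a\|\le\|f-u\|+2r$, we conclude that
$$h_W(f)\ge f\cdot x_{ab}-\xi\big(31+12\|f-u\|/r\big). \tag{11}$$

*Step 2: if the claim fails, no $x_{ab}$ is near an endpoint.* Apply (11) with $f=a$. Since $a\cdot x_{ab}=1-\mu_br^2$, failure of the claim gives $\mu_b>1/10-55\gamma\ge1/20$. The choice $f=b$ gives $1-\mu_b\ge1/20$ in the same way.

*Step 3: the template then forces a peak.* Let $f$ be a unit-length row with $f\cdot u\ge0$, and put $s:=\|f-u\|$. By Lemma 1, $s>2r$. The component of $f$ orthogonal to $u$ has norm at least $s/\sqrt2$, so $|f\cdot e_{ij}|\ge s/d$ for some $j$.

Choose $a\in P_i^0$ and $b\in P_i^1$ maximizing $f$. The numbers $f\cdot(a-cu)$ and $f\cdot(b-cu)$ are nonnegative, and one of them is at least $rs/d$. Step 2 and (11) give
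$$h_W(f)\ge c\,f\cdot u+\frac{rs}{20d}-28\gamma rs\ge c\,f\cdot u+\frac{r^2}{20d}.$$
Hence the point $x_*:=(c+r^2/(20d))u$ satisfies the inequality of $W$ with normal $f$. It also satisfies those with $f\cdot u<0$, because the offsets are nonnegative. So $x_*\in W$. This contradicts $h_W(u)\le h_Q(u)+\xi=c+\xi$. ∎

### C. Encoding the clauses

Fix a formula. Call a quadruple in $V^4$ *bad* if, for some clause, it has an entry in $P_i^\beta$ for each of the three pairs $(i,\beta)$ of that clause. Let $Z$ be the convex hull of the other quadruples. The target is
$$\mathcal Y:=\begin{cases}(1+r)\Delta\times(1-r)Z&\text{for (M)},\\ (1+r)\Delta\times Z&\text{for (I)},\\ \Delta\times(1-r)Z&\text{for (O)}.\end{cases}$$
It can be computed in time polynomial in $n$, and all three problems are feasible.

The quadruples $(p,q,q,q)$ and $(p,-q,-q,-q)$ are never bad. So $Z$ contains $(p,0,0,0)$ and its permutations for every $p\in V$, and $Z\supseteq\frac14Q^4$. Together with (9), this gives Assumption 2.

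**Proposition 1:** In each of the three problems, if $\sigma$ satisfies the formula, then $W_\sigma$ is feasible with cost at most $2r+85^2r^3$. If the formula is unsatisfiable, every feasible point has cost greater than $2r+\xi/2$. □

*Proof:* Let $\sigma$ satisfy the formula. No quadruple in $V_\sigma^4$ is bad. By (9),
$$(1-r)Z\subseteq(1-85r^2)Z\subseteq W_\sigma^4\subseteq Z.$$
Since $\mathcal Y_{\rm m}(W_\sigma)=\Delta\times W_\sigma^4$, feasibility follows. Both $\Delta$ and $Z$ lie in balls of radius 2 about the origin. In (M) and (O), a point of either $\mathcal Y$ or $\mathcal Y_{\rm m}(W_\sigma)$ is moved into the other set by rescaling at most one block. This costs at most $2r$. In (I), rescaling both blocks costs at most
$$\sqrt{(2r)^2+(170r^2)^2}\le2r+85^2r^3.$$

Conversely, let $W$ be feasible with cost at most $2r+\xi/2$. We first verify (10). In (O), feasibility gives $\Delta\subseteq W-W$. In (M) and (I), every unit vector $v$ satisfies
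$$(1+r)h_\Delta(v)\le h_{W-W}(v)+2r+\xi/2.$$
Since $h_\Delta(v)\ge2-170r^2$ and $r$ is small, the second inclusion in (10) follows.

Next, for all unit vectors $v_1,\dots,v_4$,
$$\sum_{l=1}^4h_W(v_l)\le(1-r)h_Z(v_1,\dots,v_4)+4r+\xi. \tag{12}$$
In (M) and (O) this follows from the cost bound, because $(v_1,\dots,v_4)$ has norm 2. In (I) it follows from $W^4\subseteq Z$ and $h_Z(v_1,\dots,v_4)\le4$. Taking all $v_l$ equal to $v$ and using (9) gives
$$h_W(v)\le(1-r)h_Q(v)+r+\xi/4\le h_Q(v)+\xi.$$
This is the first inclusion in (10).

Lemma 2 now gives an assignment $\sigma$ and points $p_i\in P_i^{\sigma_i}$ with $h_W(p_i)\ge1-r^2/10$. Suppose $\sigma$ violates a clause on the variables $i,j,k$. Then $(p_i,p_j,p_k,p_k)$ is bad, so every quadruple generating $Z$ differs from it in some entry. By separation, $h_Z(p_i,p_j,p_k,p_k)\le4-r^2$. Inequality (12) yields
$$4-\tfrac25r^2\le4-(1-r)r^2+\xi,$$
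which is false. Hence $\sigma$ satisfies the formula. ∎

**Theorem 3:** Fix $d\ge3$. Consider any of (M), (I) and (O) for $\Sigma_d$, restricted to targets satisfying Assumption 2. Under ETH there is a constant $s_d>0$ such that no algorithm computes $\eta$-solutions in time
$$2^{s_d\,\eta^{-(d-1)/2}}L^{O(1)},$$
and none does so in time $2^{s_dm_W}(L/\eta)^{O(1)}$. Unless P = NP, none does so in time $(L/\eta)^{O(1)}$. □

*Proof:* Given a formula, build the instance above and take $\eta:=\xi/8$. If the formula is satisfiable, an $\eta$-solution has cost at most
$$2r+85^2r^3+2\eta\le2r+\xi/2.$$
Otherwise its cost exceeds $2r+\xi/2$. Evaluating the cost therefore decides satisfiability. Finally, $L=n^{O(1)}$, $m_W=O(n)$, and $\eta^{-(d-1)/2}=\Theta(r^{1-d})=\Theta(n)$. ∎

**Remark 2:** The construction also gives an unconditional bound. Take the formula with no clauses, and let $\mathcal S$ be the set of feasible $\epsilon$ with $J(\epsilon)\le2r+\xi/2$. It contains the offset vectors of all $2^n$ polytopes $W_\sigma$.

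If $\sigma_i\ne\sigma'_i$, the average of the two offset vectors defines a polytope containing $(a+b)/2$ for all $a\in P_i^0$ and $b\in P_i^1$. Step 3 of Lemma 2, with $x_{ab}=(a+b)/2$, shows that this polytope violates (10). So the average is not in $\mathcal S$. By the midpoint lemma of [19], a set containing $2^n$ points whose pairwise midpoints all lie outside it needs at least $n$ integer variables in any mixed-integer convex representation. Thus $\mathcal S$ needs $\Omega(m_W)$ integer variables. □

## VII. An Algorithm with the Same Exponent

We now search a net of disturbance sets. The optimal set may be very thin, and replacing it by a nearby template polytope then needs care. We handle this with changes of coordinates taken from the template.

The first lemma is an algorithmic form of Bronshtein's entropy bound [13]. Its proof uses the classical coding of smooth functions by finite differences [20].

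**Lemma 3:** Fix $d\ge2$ and let $\Omega:=4d\mathcal B_\infty$. For $0<\delta<1$, one can list in time $2^{O(\delta^{-(d-1)/2})}$ a family of rational polytopes such that every nonempty compact convex $K\subseteq\Omega$ is within Hausdorff distance $\delta$ of one of them. □

*Proof:* Let $\Gamma$ be the boundary of $(4d+1)\mathcal B_\infty$, let $\phi(x):=\operatorname{dist}(x,K)$, and let $1/\nu$ be a positive integer. On $\Gamma$ we have $\phi\ge1$, so $\nabla\phi$ is 1-Lipschitz there.

On each facet of the cube, record the integers $\lfloor\phi/\nu^2\rfloor$ at the points of $\nu\mathbb Z^d$. They have size $O(\nu^{-2})$, and their second differences along grid lines are bounded. The points lie on $O(\nu^{2-d})$ lines, each containing $O(1/\nu)$ points. Hence all arrays with these bounds can be enumerated in time $2^{O(\nu^{1-d})}$. For the correct array, multilinear interpolation gives $\tilde\phi$ with $|\tilde\phi-\phi|\le c_1\nu^2$ on $\Gamma$, where $c_1$ depends only on $d$.

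For each array, list the convex hull of the points $p\in\Omega\cap\nu^2\mathbb Z^d$ such that
$$\|x-p\|\ge\tilde\phi(x)-(c_1+d)\nu^2\qquad\text{for all }x\in\Gamma\cap\nu^2\mathbb Z^d.$$
For the correct array, every grid point of $\Omega$ within $d\nu^2$ of $K$ is kept. Conversely, suppose $p\notin K$ is kept. The ray from its nearest point in $K$ through $p$ meets $\Gamma$ at a point $x$ with $\phi(x)=\|x-p\|+\phi(p)$. Rounding $x$ to the grid gives $\phi(p)=O(\nu^2)$. It suffices to take $\nu=\Theta(\sqrt\delta)$. ∎

**Lemma 4:** Fix $d\geq2$. Given $F$, a positive integer $M$ and $0<\theta<1$, one can list template polytopes in time $2^{O(\theta^{-(d-1)/2})}(L+M)^{O(1)}$ with the following property. For every template polytope $W$ with offsets in $[2^{-M},2^M]$ and centroid $x_0$, some listed $W'$ satisfies
$$x_0+(1-\theta)(W-x_0)\subseteq W'\subseteq W.\qquad\square$$

*Proof:* Put $\omega_j:=\epsilon_j-F_j\cdot x_0$ and
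$$S:=(W-x_0)\cap(x_0-W)=\{x:|F_j\cdot x|\le\omega_j\ \forall j\}.$$
The centroid inequality $x_0-W\subseteq d(W-x_0)$ [21] gives $S\subseteq W-x_0\subseteq dS$. The inradius and circumradius of $W$ have logarithms bounded in absolute value by $(L+M)^{O(1)}$. The same therefore holds for every $\omega_j$.

Choose $d$ of the vectors $F_j/\omega_j$ with the largest absolute determinant. By Cramer's rule, each of the others is a combination of these with coefficients in $[-1,1]$. Let $T$ have rows $F_j/2^{\lfloor\log_2\omega_j\rfloor}$ for the chosen $j$. Then
$$d^{-1}\mathcal B_\infty\subseteq T(W-x_0)\subseteq2d\mathcal B_\infty.$$
Since $0\in W$, also $TW\subseteq\Omega$. There are only $(L+M)^{O(1)}$ candidates for $T$.

Let $\delta:=\theta/(2d)$. For each candidate $T$, each nonempty $K$ from Lemma 3, and each $x_1$ in a $\delta$-net of $\Omega$, list
$$\langle T^{-1}K'\rangle,\qquad K':=\tfrac\theta2x_1+\big(1-\tfrac\theta2\big)K.$$
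Consider the choice with $K$ within $\delta$ of $TW$ and $x_1$ within $\delta$ of $Tx_0$. On unit vectors, $h_{K'-Tx_0}$ differs from $(1-\theta/2)h_{T(W-x_0)}$ by at most $\delta$, while $h_{T(W-x_0)}\ge1/d$. Hence $T^{-1}K'$ satisfies both required inclusions. So does $\langle T^{-1}K'\rangle$, because $W$ is a template polytope. ∎

**Theorem 4:** Suppose Assumptions 1 and 2 hold. For each of (M), (I) and (O), when feasible, an $\eta$-solution can be computed in time
$$2^{O(\eta^{-(d-1)/2})}L^{O(1)}.$$
If $d\le2$, time $L^{O(1)}$ suffices. The constants depend only on the system. □

*Proof:* Let $R:=1+J^*$, and let $\theta$ be a small constant multiple of $\eta$. We write "poly" for $L^{O(1)}$.

*Step 1: bounded offsets.* We have $R\le2^{\rm poly}$. For (M) and (I), take $\epsilon=0$. For (O), feasibility implies output controllability, so $\langle k\mathcal B\rangle$ is feasible for a constant $k$.

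Choose a feasible $W=\mathbb W(\epsilon)$ with cost at most $J^*+\theta$. Then $\mathcal Y_{\rm m}(W)\subseteq6R\mathcal B$. Let $\mathcal K$ be the common kernel of $D$ and all $CA^tB$, and let $\pi$ be the orthogonal projection onto $\mathcal K^\perp$. The output set depends only on $\pi W$. It contains $DW$ and each $CA^tBW$, so $\pi W$ has radius $O(R)$.

By Farkas' lemma, a point $x\in\mathcal K^\perp$ lies in $\pi W$ if and only if $\lambda\cdot Fx\le\lambda\cdot\epsilon$ for all generators $\lambda$ of the cone $\{\lambda\ge0:F^\top\lambda\perp\mathcal K\}$. These generators can be taken integral and of polynomial bit size. The left sides are then bounded on $\pi W$ by some positive $H=2^{\rm poly}$. Replacing each $\epsilon_j$ by $\min\{\epsilon_j,H\}$ leaves each right side unchanged or at least $H$, so it preserves $\pi W$.

Now multiply the offsets by $1-2\theta$ in (I) and by $1+\theta$ in (O). In all cases, add $2^{-M}$ to each offset. By LP duality, this addition moves the output set by at most $2^{{\rm poly}-M}$, which is at most $\theta/5$ for a polynomial $M$. We obtain a polytope $W^\circ$ of cost $J^*+O(\theta R)$ such that
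$$\mathcal Y_{\rm m}(W^\circ)\subseteq(1-\theta)\mathcal Y\ \text{ in (I)},\qquad \mathcal Y_{\rm m}(W^\circ)\supseteq(1+\theta)\mathcal Y\ \text{ in (O)}.$$
Let $\hat W$ be the dilate of $W^\circ$ by the factor $(1-\theta)^{-1}$ about its centroid. For a large enough polynomial $M$, both polytopes have offsets in $[2^{-M},2^M]$.

*Step 2: truncation.* Let $\mathcal Y_N(W):=DW\oplus\bigoplus_{t=0}^NCA^tBW$. By stability, a polynomial $N$ ensures
$$\mathcal Y_N(W)\subseteq\mathcal Y_{\rm m}(W)\subseteq\mathcal Y_N(W)\oplus\tfrac\theta5\mathcal B$$
whenever the offsets are at most $2^M$. Call such a $W$ *accepted* if $\mathcal Y_N(W)\subseteq(1-\theta)\mathcal Y$ in (I), if $\mathcal Y\subseteq\mathcal Y_N(W)$ in (O), and always in (M).

By Assumption 2, accepted polytopes are feasible and $W^\circ$ is accepted. It remains to find an accepted $W$ for which $J_N:=d_{\rm H}(\mathcal Y_N(W),\mathcal Y)$ exceeds its value at $W^\circ$ by at most $O(\theta R)$.

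*Step 3: the case $d\ge3$.* Return the accepted polytope with the least $J_N$ in the list of Lemma 4. To bound its cost, apply the lemma to $W^\circ$ in (M) and (I), and to $\hat W$ in (O). This gives a listed $W'$ with $W'\subseteq W^\circ$ or $W'\supseteq W^\circ$, respectively. So $W'$ is accepted. The larger of $W'$ and $W^\circ$ lies in the sum of the smaller and $2\theta(W^\circ-W^\circ)$. Their output sets are therefore within $O(\theta R)$ of each other.

*Step 4: the case $d\le2$.* Here we use the known convexity of planar templates [7], [8]. For $d=2$, remove repeated directions and order the rows by angle. Every template polytope has an offset vector in the polyhedral cone of those $\epsilon\ge0$ for which consecutive lines $F_j\cdot w=\epsilon_j$ meet in $\mathbb W(\epsilon)$. On this cone, $h_{\mathbb W(\epsilon)}(v)$ is linear in $\epsilon$ for every $v$. For intervals, $d=1$, the same is immediate.

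Hence $J_N$ is convex on the cone, with Lipschitz constant $2^{\rm poly}$. Acceptance is a linear system of polynomial size. In (O), this uses auxiliary variables that express each vertex of $\mathcal Y$ as a point of $\mathcal Y_N$. The ellipsoid method [15] minimizes $J_N$ over the resulting rational polytope, to within $\theta$, in polynomial time. ∎

## VIII. Conclusions

For a fixed stable system and normalized targets, disturbance sets with prescribed normals can be optimized globally, to any given accuracy, in polynomial time when there are at most two inputs. With $d\ge3$ inputs, the worst-case dependence on the accuracy is $2^{\Theta(\eta^{-(d-1)/2})}$ under ETH. Searching a net of shapes is then optimal up to the constant in the exponent. Unless P = NP, the problems of [5] have no general polynomial-time global method, already for three inputs.

Two questions remain open. Theorem 3 uses $5d$ outputs, and we do not know the least number of outputs for which its exponent persists. Theorem 1 reduces from Partition, so it does not decide whether exact matching for $\Sigma_0$ is strongly NP-hard.
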